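# The price of continuity in relaxed stochastic stress-constrained weight minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Evgrafov and Patriksson stabilized the stochastic stress-constrained truss problem by allowing an expected violation δ of the stress constraints. We determine how much weight it costs, in the worst case over ground structures, to make a feasible design depend continuously on the load distribution. Loads are bounded, bars may vanish, and the optimal weight is normalized to be at most one. The cost is exactly $(1+c)^3/(8c^2)$, where $c\in(0,1)$ solves $2c^2=\delta(1-c)$. This exceeds one for every $\delta>0$ and grows like $1/(4\delta)$ as δ decreases to zero. The lower bound holds for plane trusses and smooth load densities of which only the mean varies. It applies to every continuous design rule, whichever relaxation produces it. We also bound from below the jumps of lighter rules. For small δ, an arbitrarily small change in the mean load can force an optimal design to relocate almost all of its material.

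**Key words** stochastic programming, stress constraints, stability, continuous selection, lower bounds

## 1 Introduction

We study how a light, stress-constrained truss must change when the distribution of its load changes. Evgrafov and Patriksson (2003) showed that weight minimization under almost sure stress constraints is unstable, and replaced these constraints by a bound δ on an expected violation. By their Theorem 4, if the load densities converge, then every limit point of relaxed optimal designs is optimal for the limiting distribution. Cromvik and Patriksson (2010) proved results of the same type for general stochastic programs with equilibrium constraints; see Römisch (2003) for the background.

Such theorems assert outer semi-continuity of the solution set. They leave open whether one can assign a good design to each distribution so that nearby distributions receive nearby designs. Exact optima are known to jump, both with a relaxation parameter (Stolpe and Svanberg 2001) and, in dynamic truss design, with the load (arXiv:2612.30070). In well-behaved convex problems, regularization removes such jumps at an arbitrarily small cost. We show that here the cost can be large, and we compute its worst-case value.

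This cost is a version of the topological stability ratio of Meulemans *et al.* (2017), who bounded that ratio for Euclidean spanning trees. We know of no earlier lower bound on it in structural optimization.

A *ground structure* with $m$ bars has an equilibrium matrix $A\in\mathbb R^{n\times m}$, always assumed to have rank $n$. As usual, bars may cross. The elements of $\ker A$ are the *self-stresses*. A *design* is a vector $x\ge0$ of bar volumes, with weight $w(x)=\sum_i x_i$. For a set $S$ of bars we write $x(S)=\sum_{i\in S}x_i$. The Young modulus and the stress limit both equal one.

Let $s_i$ denote the axial force in bar $i$ multiplied by its length. The response $s(x,f)$ to a load $f$ minimizes $\sum_i s_i^2/x_i$ subject to $As=f$. Here $0/0=0$, and absent bars carry no force. For a load distribution $\mathrm P$, define the *violation*

$$
V(x,\mathrm P)=\int G(x,s(x,f))\,\mathrm P(\mathrm df),\qquad
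G(x,s)=\sum_{i=1}^m\frac{[|s_i|-x_i]_+^2}{x_i}.
$$

If $x$ fails to carry the load with positive probability, then $V$ and the product $wV$ are taken to be $\infty$. The function $G$ is jointly convex, even in $s$, and non-increasing in $x$. The relaxed problem is

$$
\mathrm{val}_\delta(\mathrm P)=\inf\{\,w(x)\mid x\ge0,\ V(x,\mathrm P)\le\delta\,\},
$$

and $\delta=0$ gives the non-relaxed problem.

Multiplying the design and the loads by a common factor multiplies $w$ and $V$ by that factor. We therefore normalize by $\mathrm{val}_\delta(\mathrm P)\le1$.

## 2 A (short) search for a continuous design

A *design rule* is a map $\mathrm P\mapsto X(\mathrm P)$. One would like a rule such that

- (i) $X$ is continuous with respect to weak convergence of distributions on a given compact set of loads;
- (ii) $X$ is *feasible*, that is, $V(X(\mathrm P),\mathrm P)\le\delta$; and
- (iii) $w(X(\mathrm P))\le W$ whenever $\mathrm{val}_\delta(\mathrm P)\le1$, with $W$ close to one.

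The *price of continuity* is the infimum of those $W$ for which such a rule exists for every ground structure and every compact set of loads. For $\delta\ge0$ put

$$
\kappa(\delta)=\inf_{0<c\le1}\frac{(1+c)^2}{4}\Big(1+\frac\delta c\Big),\tag{1}
$$

and for $\delta>0$ put $\rho(\delta)=\kappa(\delta)/\delta$. Let $c=c(\delta)\in[0,1)$ solve $2c^2=\delta(1-c)$. Differentiation gives

$$
\kappa(\delta)=\frac{(1+c)^3}{4(1-c)},\qquad \rho(\delta)=\frac{(1+c)^3}{8c^2}>1.\tag{2}
$$

In particular, $\kappa(0)=1/4$. We shall prove that the price of continuity is $\rho(\delta)$. The following informal example shows the mechanism.

*Example 1 (A four-bar switch).* Suppose that four light bars carry the forces $z_1$, $z_2$, $z_1-h$ and $z_2-h$. Suppose also that a redundant force in the main structure equals $\Lambda(z_1-z_2)$, where Λ is very large.

Removing either the first or the second pair of light bars makes the truss statically determinate, with $z_1=z_2$. The forces in the main structure then need not satisfy its compatibility condition.

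On the way from one of these designs to the other, the mean of $z_1$ passes through $h/2$. There all four bars are loaded, so none can be very thin. Their flexibility is then negligible compared with $\Lambda^2$, and the compatibility condition is back in force.

Section 3 contains three lemmas. In Sect. 4 we construct a continuous rule (Theorem 1). In Sect. 5 we build a truss in which one switch controls many redundant forces at once. It gives the matching lower bound in Sect. 6 (Theorem 2) and a bound on jumps in Sect. 7 (Theorem 3). Section 8 evaluates the bounds.

## 3 Auxiliary results

The first lemma collects standard estimates.

**Lemma 1.** *If $G(x,s)\le V<\infty$, then for every set $S$ of bars*

$$
\sum_{i\in S}|s_i|\le x(S)+\sqrt{x(S)V},\qquad
\sum_i\frac{s_i^2}{x_i}\le\big(\sqrt{w(x)}+\sqrt V\big)^2.\tag{3}
$$

*If $x$ can carry every load, then $s(x,\cdot)$ is linear, and $s(x+\varepsilon\mathbf 1,f)\to s(x,f)$ as $\varepsilon\downarrow0$.*

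*Proof.* For (3), write $|s_i|\le x_i+[|s_i|-x_i]_+$ and apply the Cauchy–Schwarz and Minkowski inequalities. Linearity holds because $s(x,f)$ is a least-norm solution of a linear system.

The energy of $s(x+\varepsilon\mathbf 1,f)$ in the design $x+\varepsilon\mathbf 1$ is at most that of $s(x,f)$ in $x$. These force vectors are therefore bounded. By lower semi-continuity of the energy, each of their limit points is the unique minimizer $s(x,f)$. ∎

The next lemma lets us prescribe the self-stresses of a plane truss. It is a linear version of the classical idea of computing with linkages (Kempe 1876).

**Lemma 2.** *Let $\mathcal N\subset\mathbb R^k$ be a subspace of codimension $l\ge2$ that contains no coordinate vector. There are $k'\le5k^2$ and $L_0\in\mathbb R^{k'\times k}$ such that, for every small $\varepsilon>0$, some plane ground structure with $k+k'$ bars has*

$$
\ker A=\{(r,\varepsilon L_0r)\mid r\in\mathcal N\}.
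$$

*Proof.* Choose linear forms $\alpha_1,\dots,\alpha_k$ spanning the dual of $\mathbb R^l$ such that $\sum_i r_i\alpha_i=0$ exactly when $r\in\mathcal N$. None of them is zero.

We first build a *linkage*. Start with $l$ nodes, each joined to a support by one bar. The infinitesimal motions are parametrized by $u\in\mathbb R^l$. Say that a node *carries* a non-zero form α if its displacement is $\alpha(u)e$ for a fixed vector $e\ne0$. The initial nodes carry the coordinate forms. Attaching a new node by two non-collinear bars preserves the space of motions and creates no self-stress.

Suppose that two nodes carry α and β. Join a new node, in general position, to both. Its displacement is $\alpha(u)e_1+\beta(u)e_2$, with $e_1,e_2$ linearly independent. Given a combination $\lambda\alpha+\mu\beta\ne0$, choose a vector $b$ with $b\cdot e_1=\lambda$ and $b\cdot e_2=\mu$. Put a second new node on the line through the first in direction $b$. Join it to the first and to a support off that line. This node carries $\lambda\alpha+\mu\beta$.

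In this way at most $l+4lk\le5k^2$ bars provide a separate node carrying each $\alpha_i$. If that node has position $y$ and displacement $\alpha_i(u)e$, join it by bar $i$ to a support at $y-e$. The strain of bar $i$ is then $\alpha_i(u)$.

Since the forms span, the resulting truss has no mechanism, so $A$ has full row rank. By virtual work, forces $r$ in bars $1,\dots,k$ can be balanced by the linkage exactly when $\sum_i r_i\alpha_i=0$. The balancing forces are unique and linear in $r$; call them $L_0r$.

Finally, shrink the linkage by the factor ε, translating each of the bars $1,\dots,k$ and its support along with its node. Directions are unchanged, and hence so are the axial forces of the self-stresses. The linkage lengths are multiplied by ε. ∎

The last lemma supplies the main structure. Its second step adapts the Steiner frames of Fickus *et al.* (2012); see Bryant and Ó Catháin (2015) for nearly equiangular variants. Only the elementary case $\delta=0$ is needed for Theorem 3.

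**Lemma 3.** *Let $\delta\ge0$ and $0<a<\sqrt{\kappa(\delta)}$. There are $R>0$ and $c\in[0,1)$ with $R(1+c)/2>a$, and symmetric orthogonal matrices $U$ of orders $M\to\infty$, such that $\operatorname{tr}U/M\to c$ and*

$$
\frac1{M^2}\sum_{i,j}\big[R\sqrt M\,|U_{ij}|-1\big]_+^2\le\delta.\tag{4}
$$

*Proof.* For $\delta=0$ take $R=1$, $c=0$ and the normalized Sylvester–Hadamard matrices.

For $\delta>0$ take a rational $c>0$ slightly below $c(\delta)$, and let $R=\sqrt{(1+c)/(1-c)}$. By (2), $R(1+c)/2>a$. We use two published facts.

- Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod4$ (Paley 1933). By the prime number theorem for progressions, the ratio of consecutive such orders tends to one.
- If a simple graph Γ has $e(\Gamma)\ge1$ edges, then for all large $v\equiv1\pmod{2e(\Gamma)}$ the edges of the complete graph $K_v$ can be partitioned into copies of Γ (Wilson 1976).

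All Hadamard matrices below are normalized to be orthogonal. The parameters $K,K',v$ tend to infinity, each being sufficiently large in terms of the preceding ones. The sign ≈ denotes equality up to a factor that tends uniformly to one.

*Step 1: equal moduli.* Every real symmetric matrix is orthogonally similar to one with constant diagonal. Since $c$ is rational, there is thus a symmetric orthogonal matrix $U^0$ whose diagonal entries all equal $c$.

For each pair $e=\{i,j\}$ with $i\ne j$ and $U^0_{ij}\ne0$, choose a Hadamard order $n_e\approx K/|U^0_{ij}|$. Then choose Hadamard orders $n_i$ such that $N_i:=n_i\prod_{e\ni i}n_e\approx K'$. Fix one Hadamard matrix on each factor of $\bigotimes_e\mathbb R^{n_e}\otimes\bigotimes_i\mathbb R^{n_i}$. Let $B_i$ act by these matrices on the factor $i$ and the factors $e\ni i$, and by the identity on the others.

The block matrix $U^1=(U^0_{ij}B_iB_j^T)_{ij}$ is symmetric and orthogonal, with diagonal blocks $cI$. In $B_iB_j^T$ the factor $e=\{i,j\}$ cancels. Every non-zero off-diagonal entry of $U^1$ therefore has modulus

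$$
|U^0_{ij}|\,n_e/\sqrt{N_iN_j}\approx\mu:=K/K'.
$$

Let Γ be the graph of these entries. Since the rows have unit length, all degrees of Γ are $\approx D:=(1-c^2)/\mu^2$.

*Step 2: filling in the zeros.* Partition $K_v$ into copies of Γ, and form the direct sum of one $U^1$ for each copy. Group its indices by the vertices of $K_v$. The degrees in a group add up to $v-1$, so each group has $\approx v/D$ indices. Each diagonal block is $cI$, and each off-diagonal block has exactly one non-zero entry.

Enlarge each group to the next Hadamard order by adding $1\times1$ direct summands equal to one. The total order is $M\approx v^2/D$, and $o(M)$ indices were added. Conjugate by a Hadamard matrix within each group, and call the result $U$.

All entries in the off-diagonal blocks of $U$ have modulus $\approx\mu D/v\approx\sqrt{(1-c^2)/M}$. The diagonal blocks differ from $cI$ by a total squared Frobenius norm $o(M)$. Hence

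$$
U=cI+U'+U'',\qquad |U'_{ij}|\le\sqrt{(1-c^2)/M},\qquad \|U''\|_F^2=o(M).
$$

This gives $\operatorname{tr}U/M\to c$. Since $R\sqrt{1-c^2}=1+c$, it also gives

$$
\big[R\sqrt M|U_{ij}|-1\big]_+\le Rc\sqrt M\,\mathbf 1_{i=j}+c+R\sqrt M\,|U''_{ij}|.
$$

The mean square of the right-hand side tends to $R^2c^2+c^2=2c^2/(1-c)<\delta$. So (4) holds for all late members of the sequence. ∎

## 4 Existence of a continuous design rule

We drop the compatibility conditions, as in classical plastic design (Dorn *et al.* 1964). We then regularize the resulting convex problem and scale its solution.

**Theorem 1.** *Fix a ground structure, a compact set Ω of loads, and $\delta,\eta>0$. There is a weakly continuous rule $Y$ on the distributions on Ω such that, with $w=w(Y(\mathrm P))$,*

$$
0<w\le\mathrm{val}_\delta(\mathrm P)+\eta,\qquad V(Y(\mathrm P),\mathrm P)\le w\,\kappa(\delta/w).\tag{5}
$$

*The rule $X=\rho(\delta/w)\,Y$ is continuous and feasible. Its weight is at most $v\rho(\delta/v)$ for every $v\ge\mathrm{val}_\delta(\mathrm P)+\eta$.*

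*Proof.* For $x>0$ let

$$
\Phi(x,\mathrm P)=\int\inf_{Ar=f}G(x,r)\,\mathrm P(\mathrm df).
$$

The integrand is finite and convex in $(x,f)$, hence continuous. Thus Φ is convex in $x$ and jointly continuous. For a sufficiently large constant design $\hat x$, we have $\Phi(\hat x,\mathrm P)=0$ for all $\mathrm P$.

For small $\varepsilon>0$, let $Y(\mathrm P)$ be the unique minimizer of $w(x)+\varepsilon\|x\|_2^2$ subject to $x\ge\varepsilon\mathbf 1$ and $\Phi(x,\mathrm P)\le\delta$. If $V(x,\mathrm P)\le\delta$, then $x+\varepsilon\mathbf 1$ satisfies these constraints. Since $\mathrm{val}_\delta$ is bounded on the distributions on Ω, a single small ε gives the first part of (5).

To prove continuity, let $\mathrm P_k\to\mathrm P$. The designs $Y(\mathrm P_k)$ are bounded, and their limit points satisfy the constraints for $\mathrm P$. For $0<\lambda<1$, the design $(1-\lambda)Y(\mathrm P)+\lambda\hat x$ satisfies the constraints for $\mathrm P_k$ when $k$ is large. Letting $\lambda\downarrow0$ shows that every limit point is a minimizer, and so equals $Y(\mathrm P)$.

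Now let $0<c\le1$ and $b=(1+c)/2$. For real $\sigma,\sigma'$ we have

$$
2b\sigma\sigma'\le2b|\sigma|+c\sigma^2+\frac{b^2}{c}[|\sigma'|-1]_+^2 .
$$

Since $2b-c=1$ and $b\le1$, it follows that

$$
[|\sigma|-1]_+^2\le(|\sigma|-b)^2\le b^2+\frac{b^2}{c}[|\sigma'|-1]_+^2+2b\sigma(\sigma-\sigma').\tag{6}
$$

Take $x=Y(\mathrm P)$, $s=s(x,f)$, and any $r$ with $Ar=f$. Apply (6) with $\sigma=s_i/x_i$ and $\sigma'=r_i/x_i$, multiply by $x_i$, and sum. The last term vanishes, because minimality of the energy gives $\sum_i s_i(s_i-r_i)/x_i=0$. Minimizing over $r$ and integrating yields $V(x,\mathrm P)\le b^2(w+\delta/c)$. By (1), this completes (5).

Finally, $s(\lambda x,f)=s(x,f)$, so $V(\lambda x,\mathrm P)\le V(x,\mathrm P)/\lambda$ for $\lambda\ge1$. Hence $X$ is feasible. Its weight is $w\rho(\delta/w)$, which is non-decreasing in $w$ by (1). ∎

## 5 A ground structure that separates the good designs

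Let $\Delta^d=\{t\in\mathbb R^{d+1}_+\mid t_0+\dots+t_d=1\}$. A *translation family* $\{\mathrm P_t\}_{t\in\Delta^d}$ consists of translates of one distribution with a smooth, compactly supported density. The translation is a continuous, piecewise affine function of $t$. Along such a family the densities vary continuously, so the stability theorem of Evgrafov and Patriksson (2003) applies.

**Proposition 1.** *Let $\delta\ge0$, $d\ge1$, $0<\varphi<1$, $0<a<\sqrt{\kappa(\delta)}$ and $\gamma,W,\eta>0$. There are a plane ground structure, a translation family over $\Delta^d$, and pairwise disjoint relatively open sets $O_0,\dots,O_d\subset\mathbb R^m_+$ with the following properties. Call a design $x$ good at $t$ if*

$$
w(x)\le W,\qquad w(x)V(x,\mathrm P_t)\le(1-\varphi)^2a^2 .
$$

*(a) For every $t$, $\ \mathrm{val}_\delta(\mathrm P_t)\le1+d^2\gamma+\eta$.*

*(b) If $x$ is good at $t$, then $x\in O_p$ for some $p$ with $t_p>0$.*

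*(c) Let $x$ and $x'$ be good at $t$ and $t'$, respectively, with violations at most $\bar V$. If they lie in different sets $O_p$, then*

$$
\|x-x'\|_1\ge2\Big(\varphi\gamma-\sqrt{\varphi\gamma\bar V}\Big)-\eta .
$$

*Proof. Step 1: constants.* Take $R$, $c$ and $U$ from Lemma 3, and put

$$
q=1+\dim\ker(I+U)=1+\tfrac12(M-\operatorname{tr}U).
$$

Choose $M$ so large that $\varphi q>1$, $\ d\gamma/q\le\eta/8$, and

$$
\frac RM\Big(\frac{M+\operatorname{tr}U}{2}-\varphi q-1\Big)-\frac W{\sqrt M}>(1-\varphi)a.\tag{7}
$$

This is possible because the left-hand side of (7) tends to $\frac R2\big(1+c-\varphi(1-c)\big)$, which is at least $(1-\varphi)R(1+c)/2$.

Put $C=W+a$, $\ h=\gamma/q$ and $k=M+(d+1)q$. Choose $\nu>0$ so small that, with $\tau=\nu^2/C^2$,

$$
4\nu<h/q^2,\qquad 20k^2\nu\le\eta/4,\qquad q\tau W\le\eta/4 .
$$

Let $\Lambda=\sqrt{2q(d+2)/\tau}$. In particular, $C/\Lambda\le\nu$.

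*Step 2: the truss.* Let $Z:\mathbb R^q\to\mathbb R^M$ be a linear map that vanishes on $\mathbf 1$ and maps $\mathbf 1^\perp$ isometrically onto $\ker(I+U)$. By Lemma 2, there is a plane ground structure whose self-stresses are

$$
r(z)=(\Lambda Zz;\ \underbrace{z,\dots,z}_{d+1};\ Lz),\qquad z\in\mathbb R^q.\tag{8}
$$

The three parts correspond to $M$ *main bars*, $(d+1)q$ *switch bars*, and at most $5k^2$ *linkage bars*. The switch bars $(p,i)$, $1\le i\le q$, form *group* $p$, for $p=0,\dots,d$.

The matrix $L$ can be made arbitrarily small. We require that $\|Lz\|_2\le\|z\|_2$ for all $z$, and that $\|Lz\|_\infty\le\nu$ whenever $\|z\|_\infty\le C+(d+1)h$.

*Step 3: the loads.* Define the offsets

$$
o_{pi}(t)=h\Big(p+\frac{i}{q^2}\,[1-(d+1)t_p]_+\Big).
$$

Offsets in different groups differ by at least $h(1-1/q)\ge h/q^2$. The offsets in group $p$ coincide if $t_p\ge1/(d+1)$. They differ pairwise by at least $h/q^2$ if $t_p=0$.

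Let $g^j$ be the $j$th column of $RM^{-1/2}U$, and put

$$
f^j=A(g^j;0;0),\qquad \bar f_t=A(0;-o(t);3\nu\mathbf 1).
$$

Let $\mathrm P_t$ be the law of $\bar f_t\pm f^J+\xi$. The sign and the index $J\in\{1,\dots,M\}$ are uniformly distributed. The noise ξ has mean zero and a smooth density, with a small support to be fixed in Step 4. The three are independent.

*Step 4: proof of (a).* Choose $p$ with $t_p\ge1/(d+1)$, and remove group $p$. By (8), every load has exactly one equilibrating force vector that vanishes on this group. The remaining truss is therefore statically determinate and carries every load.

For $\xi=0$ its forces are

$$
(\pm g^J;-o(t);3\nu\mathbf 1)+r(hp\mathbf 1).
$$

The main forces are $\pm g^J$, because $Z\mathbf 1=0$. Give each main bar the volume $1/M$. By (4), these bars contribute at most δ to $V$.

Give each switch bar of group $p'\ne p$ the volume $h(|p-p'|+1/q)$, and each linkage bar the volume $4\nu$. These bars contribute nothing to $V$. The total weight is at most

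$$
1+d^2\gamma+d\gamma/q+20k^2\nu\le1+d^2\gamma+\eta/2 .
$$

Take the support of ξ so small that it changes each force in each of the $d+1$ determinate trusses by at most $\eta/(2m)$. Adding $\eta/(2m)$ to every remaining volume then keeps $V\le\delta$. This proves (a).

*Step 5: the location of thin bars.* Let $x$ be good at $t$, and abbreviate $w=w(x)$ and $V=V(x,\mathrm P_t)$. Since $\mathrm P_t$ has a density and $V<\infty$, the design carries every load. Put $\bar s=s(x,\bar f_t)$ and $s^j=s(x,f^j)$.

By convexity and evenness, $G(x,s^j)$ is at most the average of $G(x,\bar s+s^j)$ and $G(x,\bar s-s^j)$. Jensen's inequality thus gives

$$
G(x,\bar s)\le V,\qquad \sum_{j=1}^MG(x,s^j)\le MV.\tag{9}
$$

Since $w+\sqrt{wV}\le C$, Lemma 1 yields $\|\bar s\|_1\le C$ and $\bar s_b^2\le C^2x_b/w$ for every bar $b$.

Write $\bar s=(0;-o(t);3\nu\mathbf 1)+r(z)$. The forces in group $0$ show that $\|z\|_\infty\le C+h$. Every linkage component of $\bar s$ is therefore at least $2\nu$. The main forces show that $\|Zz\|_2\le C/\Lambda\le\nu$. Hence

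$$
|z_i-T|\le\nu\quad\text{for all }i,\tag{10}
$$

where $T$ is the average of the $z_i$.

A bar with $x_b\le\tau w$ has $|\bar s_b|\le\nu$. It is thus a switch bar $(p,i)$ with

$$
|T-o_{pi}(t)|\le2\nu.\tag{11}
$$

Any two such bars have offsets within $4\nu<h/q^2$ of each other. Consequently they all lie in a single group $p$, and there is at most one of them if $t_p=0$.

*Step 6: the number of thin bars.* Call a bar *thin* if $x_b<\tau w$, and let $N$ be the number of thin bars. We show that $N\ge\varphi q$. The argument rests on the trace of the redundancy matrix of structural mechanics (see von Scheven *et al.* 2021).

Let $y=x+\varepsilon\mathbf 1$, with $\varepsilon>0$ so small that $w(y)\le2w$. Put $D=\operatorname{diag}(1/y_1,\dots,1/y_M)$, and write

$$
\sum_b\frac{r_b(\zeta)^2}{y_b}=\zeta^TF\zeta,\qquad F=F_0+F_1,\qquad F_0=\Lambda^2Z^TDZ .
$$

Here $F$ is positive definite. The matrix $F_1$ is the contribution of the switch and linkage bars.

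Consider the vectors $\zeta\perp\mathbf 1$ such that $\zeta_i=0$ whenever some bar $(p,i)$ is thin. They form a subspace of dimension at least $q-1-N$. On it,

$$
\zeta^TF_1\zeta\le\frac{(d+2)\|\zeta\|_2^2}{\tau w}
=\frac1q\cdot\frac{\Lambda^2\|\zeta\|_2^2}{2w}
\le\frac1q\,\zeta^TF_0\zeta .
$$

By the Courant–Fischer theorem, $F^{-1}F_0$ has at least $q-1-N$ eigenvalues that are at least $1-1/q$. Its other eigenvalues are non-negative. Therefore

$$
\operatorname{tr}(F^{-1}F_0)\ge q-N-2 .
$$

Minimizing the energy of $(g^j;0;0)+r(\zeta)$ over ζ shows that the main part of $s(y,f^j)$ is $(I-Q)g^j$, where

$$
Q=\Lambda^2ZF^{-1}Z^TD .
$$

We have $\operatorname{tr}Q=\operatorname{tr}(F^{-1}F_0)$. Also $UQ=-Q$, since $UZ=-Z$. It follows that

$$
\sum_{j=1}^Ms_j(y,f^j)=\frac R{\sqrt M}\operatorname{tr}\big((I-Q)U\big)
=\frac R{\sqrt M}(\operatorname{tr}U+\operatorname{tr}Q)
\ge\frac R{\sqrt M}\Big(\frac{M+\operatorname{tr}U}2-N-1\Big).
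$$

Letting $\varepsilon\downarrow0$ and using Lemma 1, we get the same lower bound for $\sum_js^j_j$.

By (9), the force vector with main components $s^j_j$, and all other components zero, has $G\le MV$. So (3) gives $\sum_js^j_j\le w+\sqrt{wMV}$. Combining the two estimates,

$$
(1-\varphi)a\ge\sqrt{wV}\ge\frac RM\Big(\frac{M+\operatorname{tr}U}2-N-1\Big)-\frac W{\sqrt M}.
$$

Comparison with (7) shows that $N\ge\varphi q$.

*Step 7: proof of (b) and (c).* Let $O_p$ be the set of designs in which at least $\varphi q$ bars of group $p$ have $x_b<\tau w(x)$, and every bar outside that group has $x_b>\tau w(x)$. These sets are relatively open and pairwise disjoint. Since $\varphi q>1$, Steps 5 and 6 prove (b).

For (c), let $x\in O_p$, and let $S$ be its set of thin bars. Then $|S|\ge\varphi q$ and $x(S)\le q\tau W\le\eta/4$.

The design $x'$ has a thin bar in another group. By (10) and (11) applied to $x'$, its mean force in every bar of group $p$ has modulus at least $h(1-1/q)-3\nu\ge h(1-2/q)$. From (3) and (9),

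$$
x'(S)+\sqrt{x'(S)\bar V}\ge\varphi\gamma(1-2/q)\ge\varphi\gamma-\eta/4 .
$$

Whether or not $x'(S)\le\varphi\gamma$, this implies

$$
x'(S)-x(S)\ge\varphi\gamma-\sqrt{\varphi\gamma\bar V}-\eta/2 .
$$

The symmetric estimate holds on the thin bars of $x'$, which are disjoint from $S$. Adding the two proves (c). ∎

## 6 Continuity with respect to changes in the mean load

We now prove the main result. It restricts weight and violation jointly, so it applies to any relaxation whose solution depends continuously on the distribution. It also allows the designer to run $d$ rules and keep the best outcome.

We use the lemma of Knaster *et al.* (1929) in the following form. If relatively open sets $E_p\subset\{t\mid t_p>0\}$, $p=0,\dots,d$, cover $\Delta^d$, then they have a common point. This follows from the usual closed version by shrinking the cover. Similar covering arguments bound list sizes in learning theory (Dixon *et al.* 2023).

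**Theorem 2.** *Let $\delta\ge0$, $d\ge1$ and $W,\eta>0$. There are a plane ground structure and a translation family over $\Delta^d$, with $\mathrm{val}_\delta(\mathrm P_t)\le1$ for all $t$, that have the following property. For any continuous maps $X_1,\dots,X_d:\Delta^d\to\mathbb R^m_+$, there is a point $t$ at which every $X_l$ satisfies*

$$
w(X_l(t))>W\qquad\text{or}\qquad w(X_l(t))\,V(X_l(t),\mathrm P_t)\ge\kappa(\delta)-\eta.\tag{12}
$$

*Proof.* Choose $\varphi,\gamma,\eta'>0$ small and $a$ slightly below $\sqrt{\kappa(\delta)}$, so that $v=1+d^2\gamma+\eta'$ satisfies

$$
v^2(\kappa(\delta)-\eta)\le(1-\varphi)^2a^2 .
$$

Apply Proposition 1 with $vW$ and $\eta'$ in place of $W$ and η, and then divide all loads by $v$. By (a), the new family has $\mathrm{val}_\delta\le1$. If $X_l(t)$ fails (12) for the new family, then $vX_l(t)$ is good at $t$ for the old one.

Suppose that at every $t$ some $X_l$ fails (12). By (b), the open sets

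$$
E_p=\{t\mid t_p>0,\ vX_l(t)\in O_p\text{ for some }l\}
$$

cover $\Delta^d$. At a common point of these sets, $d$ designs meet $d+1$ disjoint sets $O_p$. This is impossible. ∎

**Corollary 1.** *For every $\delta>0$, the price of continuity equals $\rho(\delta)$.*

*Proof.* Theorem 1 with $v=1+\eta$ gives rules of weight at most $(1+\eta)\rho(\delta/(1+\eta))$ whenever $\mathrm{val}_\delta\le1$. This bound tends to $\rho(\delta)$ as $\eta\downarrow0$.

Conversely, apply Theorem 2 with $d=1$ and $W=\rho(\delta)$. Any continuous feasible rule then has weight at least $\rho(\delta)-\eta/\delta$ at some $\mathrm P_t$. ∎

*Remark 1.* For $W>1$, the constant $\kappa(\delta)$ in (12) cannot be increased. For $\delta>0$ this follows from (5). For $\delta=0$, use (5) with a relaxation parameter tending to zero.

The case $\delta=0$ concerns the original problem. Every $\mathrm P_t$ then admits a design of weight at most one that satisfies the stress constraints almost surely. Yet every continuous rule of weight at most $W$ has $wV\ge1/4-\eta$ somewhere.

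## 7 The size of the jumps

Theorem 2 does not exclude rules whose discontinuities are very small. The next result shows that a rule well below the price of continuity must make large jumps. We identify $\Delta^1$ with $[0,1]$.

**Theorem 3.** *Let $\delta,\eta>0$ and $0<\varphi<1$. There are a plane ground structure and a translation family over $[0,1]$, with $\mathrm{val}_0(\mathrm P_t)\le1$ for all $t$, that have the following property. Suppose that a map $X:[0,1]\to\mathbb R^m_+$ satisfies*

$$
V(X(t),\mathrm P_t)\le\delta,\qquad w(X(t))\le W:=\frac{(1-\varphi)^4}{4\delta}-\eta
$$

*for all $t$. Then there is a convergent sequence $t^k\to t^*$ such that*

$$
\|X(t^k)-X(t^*)\|_1\ge2\varphi\big(\varphi-\sqrt\delta\big)-\eta\qquad\text{for all }k.
$$

*Proof.* We may assume that $W>0$. Let $\gamma=\varphi/(1-\varphi)$ and $v=1+\gamma+\eta'$. Since $1+\gamma=1/(1-\varphi)$, for small $\eta'>0$ there is $a\in(0,1/2)$ with

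$$
v^2W\delta\le(1-\varphi)^2a^2 .
$$

Apply Proposition 1 with relaxation parameter zero, $d=1$, weight bound $vW$ and tolerance $\eta'$. Divide the loads by $v$. Then $\mathrm{val}_0\le1$. Moreover, every $vX(t)$ is good for the undivided loads, with violation at most $v\delta$.

By (b), the sets $\{t\mid vX(t)\in O_p\}$, $p=0,1$, partition $[0,1]$, and each contains an end point. Since the interval is connected, some sequence in one set converges to a point of the other. By (c), the corresponding distances are at least

$$
\frac{2\big(\varphi\gamma-\sqrt{\varphi\gamma v\delta}\big)-\eta'}{v}.
$$

As $\eta'\downarrow0$ we have $\varphi\gamma/v\to\varphi^2$, so this quantity tends to $2\varphi(\varphi-\sqrt\delta)$. It remains to fix $\eta'$ small enough. ∎

*Remark 2.* For small δ, take $\varphi=1-(5\delta)^{1/4}$ and $\eta=\delta$. Then $W\ge1$, so the theorem covers every selection of relaxed optimal designs. Each selection jumps by at least $2-O(\delta^{1/4})$. Two designs of weight at most one are never more than 2 apart, so almost all of the material moves to other bars.

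## 8 Numerical example

Table 1 lists values of the price obtained from (2). As $\delta\downarrow0$,

$$
\rho(\delta)=\frac1{4\delta}+\frac1{\sqrt{2\delta}}+O(1).
$$

**Table 1** The price of continuity

| δ | 1 | 1/3 | 1/10 | 1/105 | 1/990 |
|---|---|---|---|---|---|
| $c(\delta)$ | 1/2 | 1/3 | 1/5 | 1/15 | 1/45 |
| $\rho(\delta)$ | 1.69 | 2.67 | 5.40 | 34.13 | 270.38 |

Evgrafov and Patriksson (2003) report a computation with $\delta=10^{-5}$ and a weight of about 47.6. After normalization, this is $\delta\approx2.1\times10^{-7}$, for which the price is about $1.2\times10^6$.

At this δ, Theorem 3 with $\varphi=0.9$ gives a truss whose optimal weight is at most one, but for which every feasible rule of weight at most 100 jumps by more than 1.6. These figures describe the worst case at that tolerance, and do not describe the particular beam in their computation.

## 9 Conclusions

The relaxation of Evgrafov and Patriksson makes the set of optimal designs outer semi-continuous. This cannot in general be strengthened to a continuous choice of nearly optimal designs. In the worst case, continuity costs exactly the factor $\rho(\delta)$, and no other relaxation that meets the same violation bound can reduce that cost.

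Our ground structures depend on the parameters of the theorems. They have many bars, of widely differing lengths, and high-dimensional loads. It remains open how large the price can be on regular grids or for a fixed number of load cases. The exact trade-off between weight and jump size in Theorem 3 is also open.

## References

Bryant, D.; Ó Catháin, P. 2015: An asymptotic existence result on compressed sensing matrices. *Linear Algebra Appl.* **475**, 134–150

Cromvik, C.; Patriksson, M. 2010: On the robustness of global optima and stationary solutions to stochastic mathematical programs with equilibrium constraints, Part 1: Theory. *J. Optim. Theory Appl.* **144**, 461–478

Dixon, P.; Pavan, A.; Vander Woude, J.; Vinodchandran, N.V. 2023: List and certificate complexities in replicable learning. *Adv. Neural Inf. Process. Syst.* **36**

Dorn, W.S.; Gomory, R.E.; Greenberg, H.J. 1964: Automatic design of optimal structures. *J. Mécanique* **3**, 25–52

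Evgrafov, A.; Patriksson, M. 2003: Stable relaxations of stochastic stress-constrained weight minimization problems. *Struct. Multidisc. Optim.* **25**, 189–198

Fickus, M.; Mixon, D.G.; Tremain, J.C. 2012: Steiner equiangular tight frames. *Linear Algebra Appl.* **436**, 1014–1027

Kempe, A.B. 1876: On a general method of describing plane curves of the nth degree by linkwork. *Proc. London Math. Soc.* **7**, 213–216

Knaster, B.; Kuratowski, C.; Mazurkiewicz, S. 1929: Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.* **14**, 132–137

Meulemans, W.; Speckmann, B.; Verbeek, K.; Wulms, J. 2017: A framework for algorithm stability. arXiv:1704.08000

Paley, R.E.A.C. 1933: On orthogonal matrices. *J. Math. Phys.* **12**, 311–320

Römisch, W. 2003: Stability of stochastic programming problems. In: *Stochastic Programming*, Handbooks Oper. Res. Management Sci. **10**, 483–554

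Sequential min-max design for peak power in vibrating trusses and frames. 2026: Preprint, arXiv:2612.30070

Stolpe, M.; Svanberg, K. 2001: On the trajectories of the epsilon-relaxation approach for stress-constrained truss topology optimization. *Struct. Multidisc. Optim.* **21**, 140–151

von Scheven, M.; Ramm, E.; Bischoff, M. 2021: Quantification of the redundancy distribution in truss and beam structures. *Int. J. Solids Struct.* **213**, 41–49

Wilson, R.M. 1976: Decompositions of complete graphs into subgraphs isomorphic to a given graph. *Congr. Numer.* **15**, 647–659
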